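# HOW MUCH TRIMMING DOES GREEDY SELECTION NEED IN HIGH-DIMENSIONAL COX MODELS?

Claude

*Autonomous unpublished manuscript*

*Abstract:* Lin, Cheng and Ing (2023) select variables in a high-dimensional Cox model by running a greedy algorithm, stopping it with an information criterion, and trimming the result once. We determine how large the penalty factor $w_n$ of the criterion must be under their boundedness and minimum eigenvalue conditions, when regressions among the covariates need not have bounded $\ell_1$ norm. We construct models in which every version of their algorithm retains an irrelevant variable with probability tending to one. These models contradict their Theorem 3(ii), even for the penalty $w_n=\log\log n$ used in their simulations. We then obtain a sharp replacement. Suppose that $\log p\asymp n^\kappa$ with $0<\kappa<1$, that the nonzero coefficients are at least of order $n^{-\theta}$ with $0<\theta<(1-\kappa)/3$, and that the iteration number lies strictly between the orders $n^\theta$ and $(n/\log p)^{1/2}$. Then $r$ trimming passes with a diverging penalty are consistent for all such models if and only if $n^{\theta/r}\ll w_n\ll n^{1-\kappa-2\theta}$. For $\theta\ge(1-\kappa)/3$, no deterministic diverging penalty makes a single pass consistent for all models.

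*Key words and phrases:* Chebyshev greedy algorithm, counterexample, information criterion, selection bias, trimming.

## 1. Introduction

Survival studies with many biomarkers usually select variables in two stages. The first finds a manageable set containing the relevant variables, and the second removes the irrelevant ones. When both stages use the same data, the second must remove variables that were chosen partly because they fit the noise. Wasserman and Roeder (2009) avoid this difficulty by splitting the sample. Stepwise procedures, such as that of An et al. (2008), rely on a penalty instead.

For linear models, Ing and Lai (2011) combine the orthogonal greedy algorithm with a high-dimensional information criterion (HDIC) and a trimming step. This step deletes, all at once, the variables whose individual contributions do not exceed the penalty. Their theory assumes that the coefficients obtained by regressing one covariate on a small set of others have bounded $\ell_1$ norm.

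Lin, Cheng and Ing (2023), hereafter LCI, extend this approach to Cox models. Their greedier Chebyshev greedy algorithm (gCGA) interpolates between the CGA (Temlyakov (2015)) and forward regression (FR; Hong, Zheng and Li (2019)). With $p$ covariates and $n$ subjects, their HDIC charges $w_n\log p/n$ per variable. Their Theorem 3(i) gives consistency under a version of the $\ell_1$ assumption, called (C6). Their Theorem 3(ii) states that (C6) can be dropped if the signals are somewhat stronger, and it still allows $w_n$ to diverge arbitrarily slowly.

An informal calculation suggests an obstacle. Put $\varepsilon=(\log p/n)^{1/2}$. Suppose that the selected model contains $d+1$ irrelevant variables, the first of which has correlation of order $d^{-1/2}$ with each of the others. Suppose also that each was chosen from a large group of exchangeable candidates. Their scores should then have a common sign and be of order $\varepsilon$. The fitted coefficient of the first variable is consequently of order $d^{1/2}\varepsilon$, and its contribution is of order $d\varepsilon^2$. It survives trimming if $d$ is a large multiple of $w_n$.

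We prove that this happens on the actual path of the gCGA, whatever its tuning parameter. By arranging the groups on a tree, we obtain models with at most $(Aw_n)^r$ relevant variables on which $r$ trimming passes fail, where $A$ is an absolute constant. The case $r=1$ disproves Theorem 3(ii) of LCI. We also prove a matching upper bound. Under the regularity conditions of LCI and suitable conditions on the signal and the iteration number, a penalty of order $s^{1/r}$ suffices for $s$ relevant variables. If (C6) holds with a growing bound $M_n$, a penalty of order $\min(s,M_n^2)$ suffices for one pass, and this order cannot be reduced.

The closest earlier lower bounds concern post-selection inference. Berk et al. (2013) and Bachoc, Blanchard and Neuvial (2018) use a column that is weakly correlated with many others to make a $t$-statistic large, and we borrow this idea. Their statistics are maximized over submodels of a linear model. Here, a specified greedy algorithm must find the unfavorable submodel, the HDIC must stop at it, and the bias must persist through successive refits.

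Section 2 gives the construction and the lower bound. Section 3 gives the upper bound and the exact range of consistent penalties, and Section 4 concludes. The proofs are in the Supplementary Material that follows.

Throughout, $\|\cdot\|_{\max}$ is the largest absolute entry of a matrix, $\|\cdot\|$ is its spectral norm, and $e_j$ is the $j$th coordinate vector. We write $a_n\ll b_n$ for $a_n=o(b_n)$. We assume $p=p_n\to\infty$, and often suppress the subscript $n$.

## 2. A Lower Bound for Trimming in High-Dimensional Cox Models

### 2.1. Preliminaries

Given $Z\in\mathbb R^p$, the failure time $T$ has hazard $\lambda_0(t)\exp(Z'\beta^*)$ and is independent of the censoring time. We observe $n$ independent subjects on $[0,\tau]$, with covariates $Z_i$, at-risk processes $Y_i$, and counting processes $N_i$. Let
$$S^{(k)}(\beta,t)=n^{-1}\sum_iZ_i^{\otimes k}Y_i(t)e^{Z_i'\beta},\qquad s^{(k)}=ES^{(k)},\qquad \bar N=n^{-1}\sum_iN_i .$$
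The sample and population losses are
$$l_n(\beta)=-\frac1n\sum_i\int_0^\tau\{Z_i'\beta-\log S^{(0)}(\beta,t)\}dN_i(t),$$
$$l(\beta)=-E\int_0^\tau\{Z_1'\beta-\log s^{(0)}(\beta,t)\}dN_1(t).$$
Both are convex, and $\nabla l(\beta^*)=0$. Let $\hat\beta_J$ and $\beta_J$ minimize them over the vectors in $\mathcal B=\{\|\beta\|_1\le b_0\}$ supported in $J$. Write $\mathcal N=\operatorname{supp}(\beta^*)$, $s=|\mathcal N|\ge1$, and $\beta_{\min}=\min_{j\in\mathcal N}|\beta_j^*|$.

A *gCGA path* $\emptyset=\tilde J_0\subset\tilde J_1\subset\cdots$ is generated as follows. At the current set $J$, rank the indices $j\notin J$ by $|\nabla_jl_n(\hat\beta_J)|$ and take a nonempty shortlist from the top of the ranking. Then add a shortlisted index with the largest *gain* $l_n(\hat\beta_J)-l_n(\hat\beta_{J\cup\{j\}})$. The length of the shortlist may depend on the step and on the data. This definition covers the CGA, FR, and all the tuning rules of LCI.

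For an iteration number $K_n$, let $\hat J^{(0)}$ minimize
$$\mathrm{HDIC}(J)=l_n(\hat\beta_J)+|J|w_n\varepsilon^2$$
over $\tilde J_1,\ldots,\tilde J_{K_n}$. Define
$$G_j(J)=l_n(\hat\beta_{J-\{j\}})-l_n(\hat\beta_J),\qquad \hat J^{(r+1)}=\{j\in\hat J^{(r)}:G_j(\hat J^{(r)})>w_n\varepsilon^2\}.$$
The estimator of LCI is $\hat J^{(1)}$.

We keep the numbering of their conditions. Let $D_n=\lceil\bar D/\varepsilon\rceil$ for a constant $\bar D>0$.

**(C1)** For some $b_1>0$, the $\ell_1$ norms of $\beta^*$ and of all $\beta_J$ with $|J|\le D_n$ are at most $b_0-b_1$.

**(C2)** $\|Z\|_\infty\le\eta$ almost surely.

**(C3)** $P\{Y_1(\tau)=1\}=\rho\in(0,1)$.

**(C4)** $\log p=O(n^\kappa)$ for some $\kappa<1$.

**(C5)** $\lambda_{\min}\{\nabla^2_{JJ}l(\beta_J)\}\ge\delta_0>0$ for $|J|\le D_n$.

**(C6)** For $|J|\le D_n$, $i\notin J$, and all $\beta\in\mathcal B$ supported in $J$ within a fixed $\ell_1$ distance of $\beta_J$, the matrix $\bar H=\int_0^1\nabla^2l\{\beta_J+t(\beta-\beta_J)\}dt$ satisfies $\|\bar H_{JJ}^{-1}\bar H_{Ji}\|_1\le M_n$.

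**(C7)** $\min_{|J|\le D_n,\,\mathcal N\not\subseteq J}\max_{j\in\mathcal N-J}|\nabla_jl(\beta_J)|>C_0n^{-\theta}$ for some $C_0>0$.

In (C1), we read the interior-point assumption of LCI as holding with a margin independent of $n$. In (C6), LCI take $M_n$ to be constant. Our positive results use, in place of (C7),

**(C7′)** $\beta_{\min}\ge C_0'n^{-\theta}$ for some $C_0'>0$.

LCI state (C7) for $\theta<(1-\kappa)/4$, and their (2.5) shows that it then implies (C7′) under (C1)–(C3). Our counterexamples satisfy both conditions.

### 2.2. Construction and inconsistency

Fix $0<a\le1/20$, $0<\sigma\le1/2$, and integers $d\ge2$ and $h\ge0$. Let $\mathcal V$ be the complete $d$-ary tree of height $h$, and set
$$\varrho=a d^{-1/2},\qquad \Gamma=(\varrho^{\operatorname{dist}(u,v)})_{u,v\in\mathcal V}.$$
Divide the $p$ indices as evenly as possible into blocks $\{(v,1),(v,2),\ldots\}$, one for each $v\in\mathcal V$. Take the following mutually independent ingredients:

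- for each $v$, a pair $(Z_{v,1},Z_{v,2})$ of uniform signs with correlation $-0.9$;
- a symmetric vector $F\in[-1,1]^{\mathcal V}$ with covariance $\Gamma-\sigma^2I$, supplied by Lemma 3;
- independent uniform signs $\xi_{v,\ell}$, for $\ell\ge3$.

With $\nu=0.776^{1/2}$, define the *decoys*
$$Z_{v,\ell}=0.4Z_{v,1}+0.8Z_{v,2}+\nu(F_v+\sigma\xi_{v,\ell}),\qquad \ell\ge3. \tag{2.1}$$
Every covariate has mean zero and variance one. Let $\beta^*_{v,1}=\beta^*_{v,2}=\gamma>0$, and give the decoys coefficient zero, so that $s=2|\mathcal V|$. Censoring occurs only at $\tau=1$. The baseline hazard is the constant $\lambda$ for which $P(T\ge1)=1/2$.

**Theorem 1.** *There are absolute constants $A,\bar\delta>0$ with the following property. Assume (C4). Let $w_n\to\infty$, let $r_n\ge1$ be integers, and suppose that $s_n=(Aw_n)^{r_n}$ and $\gamma_n$ satisfy*
$$\log s_n\ll\log p,\qquad s_n^{1/2}\varepsilon\ll\gamma_n\ll s_n^{-1}. \tag{2.2}$$
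*Then model (2.1), with $h=r_n$, $\gamma=\gamma_n$, and suitable $a,\sigma,d$, has $s\le s_n$ and the following properties.*

*(i) For large $n$, (C1)–(C3) and (C5) hold with absolute constants, (C6) holds with $M_n=As_n^{1/2}$, and the left side of (C7) is at least $\gamma_n/A$.*

*(ii) With probability tending to one, simultaneously for all gCGA paths and all $K_n\le\bar\delta/\varepsilon$,*
$$\hat J^{(r)}\ne\mathcal N\quad\text{for }0\le r\le r_n .$$
*If also $K_n\ge2s_n$, these sets strictly contain $\mathcal N$, and $\hat J^{(r_n+1)}=\mathcal N$.*

Theorem 3(ii) of LCI asserts that $P(\hat J^{(1)}=\mathcal N)\to1$ under (C1)–(C5) and (C7) with $0\le\theta<(1-\kappa)/6$, provided that
$$\lceil C_1n^{2\theta}\rceil\le K_n\le C_2n^{-\theta+(1-\kappa)/2},\qquad w_n\to\infty,\qquad w_n=o(K_n), \tag{2.3}$$
for certain constants $C_1,C_2>0$. For $\theta>0$, (2.3) gives $K_n\varepsilon\to0$. Taking $r_n=1$ and $\gamma_n=n^{-\theta}$ in Theorem 1 therefore yields the following.

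**Corollary 1.** *Let $p\ge n$ satisfy (C4), let $0<\theta<(1-\kappa)/6$, and let $w_n=\log\log n$. There are Cox models satisfying (C1)–(C5) and (C7), with $O(\log\log n)$ relevant variables, for which $P(\hat J^{(1)}=\mathcal N)\to0$ for every version of the gCGA and every $K_n$ in (2.3).*

In this example the path contains all relevant variables, and the error arises in removing the others. The example does not contradict the sure screening theorem of LCI, their Theorem 3(i), or the results of Ing and Lai (2011).

## 3. Repeated Trimming and Consistent Variable Selection

### 3.1. A matching upper bound

The next result applies to general Cox models.

**Theorem 2.** *Assume (C1)–(C5). There are constants $C_*,\bar\delta>0$, depending only on $b_0,b_1,\bar D,\eta,\rho,\delta_0$, with the following property. Suppose that*
$$C_*s\le K_n\le\bar\delta/\varepsilon,\qquad w_n\ge C_*,\qquad\beta_{\min}^2\ge C_*(s+w_n)\varepsilon^2. \tag{3.1}$$
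*Then, with probability tending to one, simultaneously for all gCGA paths:*

*(i) $\hat J^{(r)}=\mathcal N$ for every $r\ge1$ such that $w_n\ge C_*s^{1/r}$;*

*(ii) $\hat J^{(1)}=\mathcal N$ if (C6) holds and $w_n\ge C_*(1+M_n)^2$.*

The models of Theorem 1 satisfy (3.1) for suitable $K_n$, and they have $s^{1/r_n}\le Aw_n$. For $r_n=1$, they also have $M_n^2=O(w_n)$. Hence neither penalty requirement can be reduced by more than a constant factor. In particular, under (3.1), one pass remains consistent when (C6) is relaxed to $M_n\ll w_n^{1/2}$ with $w_n\to\infty$, but it can fail when $M_n\asymp w_n^{1/2}$.

### 3.2. The exact range of consistent penalties

Let $\mathcal M_\theta$ be the class of model sequences satisfying (C1)–(C5) and (C7′), with constants that may depend on the sequence. Fix any version of the gCGA. An estimator is *consistent on* $\mathcal M_\theta$ if it equals $\mathcal N$ with probability tending to one for each member of the class.

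**Corollary 2.** *Let $\log p\asymp n^\kappa$ with $0<\kappa<1$, and let $\theta>0$. Let $w_n\to\infty$ and $K_n\ll1/\varepsilon$ be deterministic.*

*(i) Suppose $\theta<(1-\kappa)/3$ and $K_n\gg n^\theta$. For fixed $r\ge1$, $\hat J^{(r)}$ is consistent on $\mathcal M_\theta$ if and only if*
$$n^{\theta/r}\ll w_n\ll n^{1-\kappa-2\theta}. \tag{3.2}$$

*(ii) If $\theta\ge(1-\kappa)/3$, then $\hat J^{(1)}$ is not consistent on $\mathcal M_\theta$.*

*(iii) Suppose $\theta<(1-\kappa)/3$, $K_n\gg n^\theta$, and $\log w_n\ll\log n$. Let $r_n=\lceil\alpha\log n/\log w_n\rceil$. Then $\hat J^{(r_n)}$ is consistent on $\mathcal M_\theta$ if $\alpha>\theta$, and is not if $0<\alpha<\theta$.*

Thus, when $\theta>0$ and $\log p\asymp n^\kappa$, the hypothesis missing from (2.3) is $w_n\gg n^\theta$. With the tuning in part (i), the range $\theta<(1-\kappa)/6$ extends to $\theta<(1-\kappa)/3$, and part (ii) shows that it extends no further for one pass. Part (iii) offers another repair: keep $w_n=\log\log n$ and trim until nothing is deleted. In the worst case, this takes $\{\theta+o(1)\}\log n/\log\log\log n$ passes. Each pass requires at most $K_n+1$ fits and no search over the $p$ candidates.

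## 4. Conclusion

Without (C6), the noise favored by a greedy search can accumulate in the coefficient of one irrelevant variable. This invalidates a single trimming pass with a slowly diverging penalty. In the regime studied here, the worst-case penalty for $r$ passes has order $s^{1/r}$, for the CGA, for FR, and for every gCGA between them.

Our constants are not optimized, and we make no claim about how often the failure occurs at moderate sample sizes. We have not determined the behavior of repeated trimming when $\theta\ge(1-\kappa)/3$.

## Supplementary Material

The letters $c,C$ denote positive constants that may change between occurrences. Asymptotic assertions are for large $n$. Put $U=-\nabla l_n(\beta^*)$, $\bar Z_n=S^{(1)}/S^{(0)}$, and $V_n=S^{(2)}/S^{(0)}-\bar Z_n^{\otimes2}$. Let $\bar z$ and $V$ be the same expressions formed from $s^{(k)}$. Then
$$\nabla^2l_n=\int_0^\tau V_n\,d\bar N,\qquad\nabla^2l=\int_0^\tau V\,dE\bar N,\qquad dE\bar N=s^{(0)}(\beta^*,t)\lambda_0(t)dt.$$

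### S1. Two general lemmas

**Lemma 1.** *Assume (C2), (C3), $\beta^*\in\mathcal B$, and $\varepsilon\to0$. Let $H_n=\int_0^\tau V_n(\beta^*,t)S^{(0)}(\beta^*,t)\lambda_0(t)dt$. For a constant $C=C(b_0,\eta,\rho)$, with probability tending to one,*
$$\sup_{\mathcal B}\|\nabla l_n-\nabla l\|_\infty+\sup_{\mathcal B}\|\nabla^2l_n-\nabla^2l\|_{\max}+\|H_n-\nabla^2l(\beta^*)\|_{\max}\le C\varepsilon .$$
*In particular, $\|U\|_\infty\le C\varepsilon$.*

*Proof.* For a monomial $f$ of degree $m\ge0$, put
$$R_f=\sup_t\Big|n^{-1}\sum_if(Z_i)Y_i(t)-Ef(Z_1)Y_1(t)\Big|.$$
After symmetrization and ordering by observed time, this is a maximum of partial sums. Doob's inequality gives $ER_f\le4\eta^mn^{-1/2}$. By the bounded differences inequality, $R_f$ exceeds its mean by $2\eta^m(m+1)^{1/2}\varepsilon$ with probability at most $p^{-2(m+1)}$. There are at most $p^m$ monomials of degree $m$. Hence, with probability at least $1-2p^{-2}$, we have $R_f\le C\eta^m(m+1)^{1/2}\varepsilon$ for all $m$ and $f$.

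For $\beta\in\mathcal B$, the degree-$m$ coefficients in the expansion of $e^{Z'\beta}$ have absolute sum at most $b_0^m/m!$. Summing over $m$ shows that all entries of $S^{(k)}-s^{(k)}$, for $k\le2$, are at most $C\varepsilon$ in absolute value, uniformly in $\beta$ and $t$. Since $s^{(0)}\ge\rho e^{-\eta b_0}$, the same holds for $\bar Z_n-\bar z$ and $V_n-V$.

The entries of $s^{(k)}$, and hence those of $\bar z$ and $V$, have uniformly bounded variation in $t$. The Dvoretzky–Kiefer–Wolfowitz inequality and integration by parts bound their integrals against $d(\bar N-E\bar N)$ by $C\varepsilon$. Hoeffding's inequality handles the remaining term $n^{-1}\sum_iZ_iN_i(\tau)$ of the gradient. Finally, (C3) gives $\int_0^\tau\lambda_0\le e^{\eta b_0}\log(1/\rho)$, which yields the bound for $H_n$. ∎

From now on, we work on the event of Lemma 1.

**Lemma 2.** *Assume (C1)–(C5), and put $\mu=e^{-4\eta b_0}\delta_0/2$. There is $\bar\delta>0$ such that, for all $|J|\le2\bar\delta/\varepsilon$,*
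$$\nabla^2_{JJ}l_n\succeq\mu I\ \text{on }\mathcal B,\qquad\|\hat\beta_J-\beta_J\|_2\le C|J|^{1/2}\varepsilon,\qquad\nabla_Jl_n(\hat\beta_J)=0. \tag{S.1}$$
*Moreover, for $L\subseteq J$ and $g=\|\nabla_{J-L}l_n(\hat\beta_L)\|_2$,*
$$\|\hat\beta_J-\hat\beta_L\|_2\le g/\mu,\qquad l_n(\hat\beta_L)-l_n(\hat\beta_J)\le g^2/(2\mu), \tag{S.2}$$
*and for $j\in J$,*
$$\tfrac12\mu\hat\beta_{J,j}^2\le G_j(J)\le\tfrac12\eta^2\hat\beta_{J,j}^2,\qquad G_j(J)\ge c_1|\nabla_jl_n(\hat\beta_{J-\{j\}})|^2, \tag{S.3}$$
*where $c_1>0$ depends only on $\eta$ and $b_1$.*

*Proof.* The matrix $V(\beta,t)$ is the covariance of $Z$ under the law weighted by $Y(t)e^{Z'\beta}$. Changing $\beta$ within $\mathcal B$ changes the normalized density by a factor of at most $e^{4\eta b_0}$. Thus (C5) gives $\nabla^2_{JJ}l\succeq2\mu I$ on $\mathcal B$. Lemma 1 now gives the first assertion for small $\bar\delta$.

By (C1), $\nabla_Jl(\beta_J)=0$, so $\|\nabla_Jl_n(\beta_J)\|_2\le C|J|^{1/2}\varepsilon$. Strong convexity gives the second assertion. For small $\bar\delta$, it follows that $\|\hat\beta_J\|_1\le b_0-b_1/2$, which gives the third.

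Strong convexity and stationarity imply (S.2) and the first inequality of (S.3). For the second, set coordinate $j$ of $\hat\beta_J$ to zero and use $\nabla^2_{jj}l_n\le\eta^2$. For the third, move from $\hat\beta_{J-\{j\}}$ by $-\nabla_jl_n/\Lambda$ in coordinate $j$, where $\Lambda=\max(\eta^2,4\eta/b_1)$. This move stays in $\mathcal B$ because $|\nabla_jl_n|\le2\eta$, and it lowers $l_n$ by at least $|\nabla_jl_n|^2/(2\Lambda)$. ∎

### S2. Proof of Theorem 1

In this section, $c$, $C$, and the constants in $O(\cdot)$ are absolute. Dependence on $\sigma$ is indicated by a subscript. Terms $o(\cdot)$ refer to limits with $a$ and $\sigma$ fixed, and are uniform over the sets and indices considered.

For a connected set $R\subseteq\mathcal V$, with degree matrix $\mathrm{Deg}_R$ and adjacency matrix $\mathrm{Adj}_R$, direct multiplication verifies the standard identity
$$\Gamma_{RR}^{-1}=I+\frac{\varrho^2\mathrm{Deg}_R-\varrho\,\mathrm{Adj}_R}{1-\varrho^2}. \tag{S.4}$$
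Since $\|\mathrm{Adj}_{\mathcal V}\|\le2d^{1/2}$ and $\|\mathrm{Deg}_{\mathcal V}\|\le d+1$, we have $\|\Gamma^{-1}-I\|\le2a/(1-a)$. Hence $\|\Gamma-I\|\le3a$.

**Lemma 3.** *There is a symmetric vector $F\in[-1,1]^{\mathcal V}$ with covariance $\Gamma-\sigma^2I$ such that $E(x'F)^4\le C\|x\|_2^4$ for all $x$.*

*Proof.* We use the sine transformation of Krivine (1977). The matrix $B=(\Gamma-I)/(1-\sigma^2)$ has zero diagonal and $\|B\|\le4a$. The spectral norm is submultiplicative under entrywise products, so the entrywise sine satisfies $\|\sin(\pi B/2)\|\le\sinh(2\pi a)<1/2$.

Let $W$ be centered Gaussian with covariance $I+\sin(\pi B/2)$, and put $F_v=(1-\sigma^2)^{1/2}\operatorname{sign}(W_v)$. The arcsine formula gives the required covariance.

Write $W=W^{(1)}+W^{(2)}/2$, where the summands are independent centered Gaussian vectors and $W^{(2)}$ is standard. Given $W^{(1)}$, the $F_v$ are independent and bounded. Also, $E(x'F\mid W^{(1)})$ is a centered $C\|x\|_2$-Lipschitz function of $W^{(1)}$, whose covariance has bounded norm. Hoeffding's inequality and Gaussian concentration give the moment bound. ∎

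Let $\Sigma=\operatorname{Cov}(Z)$, $|x|_\Sigma^2=x'\Sigma x$, and $\bar x_v=\sum_{\ell\ge3}x_{v,\ell}$. From (2.1), independence, and Lemma 3,
$$|x|_\Sigma^2\asymp\sum_v(x_{v,1}^2+x_{v,2}^2+\bar x_v^2)+\sigma^2\sum_v\sum_{\ell\ge3}x_{v,\ell}^2,\qquad E(x'Z)^4\le C|x|_\Sigma^4, \tag{S.5}$$
with absolute constants. Call $x$ *aligned* if no block contains decoy coordinates of opposite signs. By (S.5) and the Cauchy–Schwarz inequality,
$$\|x\|_1\le Cs^{1/2}|x|_\Sigma\quad\text{for aligned }x. \tag{S.6}$$

**Lemma 4.** *Suppose that $s\gamma$ is below a sufficiently small absolute constant. Then model (2.1) satisfies (C1)–(C3), (C5), and (C6) with $b_0=\bar D=1$, $b_1=\rho=1/2$, $\eta=4$, $\delta_0=c\sigma^2$, and $M_n=Cs^{1/2}$. The left side of (C7) is at least $c\gamma$. For every $J$, $|\beta_J|_\Sigma\le Cs^{1/2}\gamma$ and $\|\beta_J\|_1\le Cs\gamma$. Finally, $q=1-e^{-\lambda}$ satisfies $q\ge c$, and for $\beta\in\mathcal B$,*
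$$|x'\{\nabla^2l(\beta)-q\Sigma\}y|\le C(|\beta|_\Sigma^2+|\beta^*|_\Sigma^2)|x|_\Sigma|y|_\Sigma. \tag{S.7}$$

*Proof.* Conditions (C2) and (C3) are immediate, and $c\le\lambda\le C$. The matrix $V(\beta,t)$ is the covariance of $Z$ under the weight $\omega=\exp(Z'\beta-\lambda te^{Z'\beta^*})$, which lies in $[c,C]$. Thus $c\Sigma\preceq\nabla^2l\preceq C\Sigma$ on $\mathcal B$. With (S.5), this proves (C5).

The inequality $l(\beta_J)\le l(0)$ gives $|\beta_J-\beta^*|_\Sigma\le C|\beta^*|_\Sigma\le Cs^{1/2}\gamma$. The decoys of a block are exchangeable and $\beta_J$ is unique, so $\beta_J$ is aligned. Hence (S.6) gives $\|\beta_J\|_1\le Cs\gamma$, and (C1) follows.

If $k=|\mathcal N-J|\ge1$, then (S.5), convexity, and stationarity give
$$ck\gamma^2\le l(\beta_J)-l(\beta^*)\le k\gamma\max_{j\in\mathcal N-J}|\nabla_jl(\beta_J)|.$$
This is the bound for (C7).

Under the weight $\omega$, the signs $\xi_{v,\ell}$ remain independent of one another and of the other ingredients. For $\bar H$ as in (C6), $y'\bar Hy$ is therefore a function of $(y_{v,1},y_{v,2},\bar y_v)_v$ plus a positively weighted sum of the squared decoy coordinates. The vector $x=\bar H_{JJ}^{-1}\bar H_{Ji}$, extended by zeros, minimizes $(e_i-x)'\bar H(e_i-x)$ over vectors supported in $J$. Minimizing with the sums $\bar x_v$ fixed shows that $x$ is aligned. Since $x'\bar Hx\le\bar H_{ii}\le C$, (S.6) proves (C6).

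Put $\zeta=|\beta|_\Sigma^2+|\beta^*|_\Sigma^2$. Taylor's formula gives
$$\omega=e^{-\lambda t}\{1+Z'(\beta-\lambda t\beta^*)\}+O\{(Z'\beta)^2+(Z'\beta^*)^2\}.$$
The odd moments of $Z$ vanish by symmetry. Thus (S.5) and Hölder's inequality yield
$$s^{(0)}=e^{-\lambda t}+O(\zeta),\quad x's^{(1)}=O(\zeta^{1/2}|x|_\Sigma),\quad x's^{(2)}y=e^{-\lambda t}x'\Sigma y+O(\zeta|x|_\Sigma|y|_\Sigma).$$
The first expansion also holds at $\beta^*$. Substitution into $\nabla^2l$ proves (S.7). ∎

Now take
$$h=r_n,\qquad d=\lceil A_0w_n/(\sigma a)^2\rceil .$$
We will fix the absolute constants in this order: $A_0\ge1$ large, then $\sigma$ small, then $a$ small, and then $A$ large. Since $2d\le s\le(4d)^h$, we have $w_n\le s\le s_n$. Part (i) follows from Lemma 4. By (2.2),
$$s\gamma\to0,\qquad s^{1/2}\varepsilon=o(\gamma),\qquad s^{3/2}\varepsilon\to0 .$$

Let $\mathcal J$ be the family of sets with at most two decoys in each block. For $S\in\mathcal J$, we have $|S|\le2s$, and the eigenvalues of $\Sigma_{SS}$ lie in $[c\sigma^2,C]$. By Lemmas 2 and 4, the convex set
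$$\mathcal K=\{\beta:|\beta|_\Sigma\le Cs^{1/2}\gamma,\ \|\beta\|_1\le Cs\gamma\}$$
contains $\beta^*$ and every $\hat\beta_S$ with $S\in\mathcal J$. Lemma 1 and (S.7) give, uniformly on $\mathcal K$,
$$\|\nabla^2l_n-q\Sigma\|_{\max}\le C(\varepsilon+s\gamma^2)=o(s^{-1}), \tag{S.8}$$
$$\max_{S\in\mathcal J}\|\nabla_{SS}^2l_n-q\Sigma_{SS}\|\le C(s\varepsilon+s\gamma^2)=o(s^{-1/2}). \tag{S.9}$$

**Step 1: every path completes the blocks one at a time.** Let $\Sigma^\circ$ be the block-diagonal matrix obtained from $\Sigma$ by replacing $\Gamma$ with $I$. Then $x'(\Sigma-\Sigma^\circ)y=\nu^2\bar x'(\Gamma-I)\bar y$. Let $x_J$ minimize
$$Q(x)=\tfrac12(x-\beta^*)'\Sigma^\circ(x-\beta^*)$$
over vectors supported in $J$.

Say that block $v$ is at stage 0, 1, 2, or 3 if its selected part is, respectively, empty; one decoy; one decoy and $(v,1)$; or one decoy, $(v,1)$, and $(v,2)$. Call $J$ *regular* if every block is at one of these stages and at most one block is at stage 1 or 2.

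A decoy has covariances $-0.32$ and $0.44$ with $Z_{v,1}$ and $Z_{v,2}$, and $\operatorname{Var}(Z_{v,1}+Z_{v,2})=0.2$. Linear projection within a block gives the following values.

| Stage | Candidate $j$ | $-\nabla_jQ(x_J)/\gamma$ | $2\{Q(x_J)-Q(x_{J\cup\{j\}})\}/\gamma^2$ |
|---|---|---|---|
| 0 | decoy | $0.12$ | $0.0144$ |
| 0 | $(v,1)$ or $(v,2)$ | $0.1$ | $0.01$ |
| 1 | $(v,1)$ | $0.1384$ | $0.1384^2/0.8976=0.0213\ldots$ |
| 1 | $(v,2)$ | $0.0472$ | $0.0472^2/0.8064=0.0027\ldots$ |
| 2 | $(v,2)$ | $0.1642\ldots$ | $0.1642\ldots$ |
| 1 or 2 | another decoy | $O(\sigma^2)$ | $O(\sigma^2)$ |
| 3 | another decoy | $0$ | $0$ |

Both entries for $(v,2)$ at stage 2 equal the scaled residual variance $0.2-0.0144-0.1384^2/0.8976$. For the next row, let $b=O(\gamma)$ be the coefficient of the selected decoy. Another decoy has covariance $\nu^2\sigma^2b$ with the residual, and its variance after projection is at least $\nu^2\sigma^2$. We take $\sigma$ small enough that both entries of this row are below $0.001$ in absolute value.

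To transfer the table to $l_n$, let $J$ be regular, $j\notin J$, $S=J\cup\mathcal N\cup\{j\}$, and $L\in\{J,J\cup\{j\}\}$. The decoy coordinates of $x_L$ vanish outside at most two blocks, so $\|\bar x_L\|_2=O(\gamma)$. Therefore $\|\{(\Sigma-\Sigma^\circ)(x_L-\beta^*)\}_S\|_2\le Ca\gamma$. Also, $\|U_S\|_2=o(\gamma)$ and $\|\hat\beta_L-\beta^*\|_2\le C_\sigma s^{1/2}\gamma$. Hence (S.9) gives
$$\big\|\nabla_Sl_n(\hat\beta_L)-q\{\Sigma(\hat\beta_L-x_L)\}_S-q\nabla_SQ(x_L)\big\|_2\le Ca\gamma .$$
Both gradients vanish on $L$, so $\|\hat\beta_L-x_L\|_2\le C_\sigma a\gamma$. It follows that
$$\nabla_jl_n(\hat\beta_J)=q\nabla_jQ(x_J)+O_\sigma(a\gamma).$$

The gain of $j$ is half a quadratic form in $\hat\beta_J-\hat\beta_{J\cup\{j\}}$, whose matrix is an average of Hessians. On $S$, this matrix is $q\Sigma^\circ_{SS}+O(a)$ in spectral norm. The vector $x_J-x_{J\cup\{j\}}$ is confined to one block and has norm $O_\sigma(\gamma)$. Thus the gain is
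$$q\{Q(x_J)-Q(x_{J\cup\{j\}})\}+O_\sigma(a\gamma^2).$$

Say that one candidate *dominates* another if both its absolute gradient and its gain are strictly larger. No gCGA selects a dominated candidate. For small $a$, the table shows that if a block is at stage 1 or 2, its next relevant variable dominates all other candidates. Otherwise, as long as an empty block remains, only decoys of empty blocks can be undominated.

By induction, every path stays regular until step $k^*=3|\mathcal V|$. At that step it first contains $\mathcal N$, and it contains exactly one decoy $(v,\ell_v)$ from each block. Each of these steps gains at least $c\gamma^2\gg w_n\varepsilon^2$, so the HDIC decreases strictly up to $k^*$. If $K_n<k^*$, every $\hat J^{(r)}$ misses a relevant variable. We henceforth assume $K_n\ge k^*$, which holds when $K_n\ge2s_n$.

**Step 2: each block contains a large score.** For any ingredient $f$, write
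$$u(f)=n^{-1}\sum_if_im_i,\qquad m_i=N_i(1)-\int_0^1\frac{Y_i(t)e^{Z_i'\beta^*}}{S^{(0)}(\beta^*,t)}d\bar N(t).$$
Then $U_{v,\ell}=u(Z_{v,\ell})$. Apply Lemma 1 to the covariate vector $(Z_{v,1},Z_{v,2},F_v)_v$, whose dimension has logarithm $o(\log p)$. Apply it also to the $p$-vector of relevant variables and signs $\xi$. With probability tending to one,
$$\max_v|u(F_v)|=o(\varepsilon),\qquad\max_{v,\ell}|u(\xi_{v,\ell})|\le C\varepsilon. \tag{S.10}$$

With probability tending to one, $1/3\le\bar N(1)\le2/3$. Then at least $n/3$ subjects are censored, and each of them has $|m_i|\ge e^{-2s\gamma}/3\ge1/4$. Condition on the relevant covariates and the outcomes. These determine $(m_i)$ and are independent of the signs $\xi$.

Partition the subjects into $k=\lfloor(\log p)/10\rfloor$ groups, each containing at least $n/(4k)$ censored subjects. For a given decoy, each group sum $\sum_i\xi_im_i$ has variance at least $n/(64k)$. By symmetry and the Paley–Zygmund inequality, it is at least half its standard deviation with probability at least $3/32$. Hence
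$$u(\xi_{v,\ell})\ge\tfrac1{16}(k/n)^{1/2}\ge\varepsilon/60$$
with conditional probability at least $(3/32)^k\ge p^{-1/4}$. Each block has at least $p^{1/2}$ decoys, and these events are conditionally independent. Except with probability at most $|\mathcal V|\exp(-p^{1/4})$,
$$\min_v\max_\ell u(\xi_{v,\ell})\ge\varepsilon/60. \tag{S.11}$$

**Step 3: the selected decoys have large scores.** Lemma 1 gives, on $\mathcal K$,
$$\|\nabla l_n(\beta)-\nabla l(\beta)+U\|_\infty\le C\varepsilon\|\beta-\beta^*\|_1=o(\varepsilon). \tag{S.12}$$
Suppose that $j=(v,\ell_v)$ is selected at the regular set $J$. Let $j'$ be the decoy of block $v$ with the largest score. By exchangeability, $\nabla_jl(\hat\beta_J)=\nabla_{j'}l(\hat\beta_J)$. Thus
$$\{-\nabla_{j'}l_n(\hat\beta_J)\}-\{-\nabla_jl_n(\hat\beta_J)\}=U_{j'}-U_j+o(\varepsilon),$$
and both terms in braces are positive by Step 1.

Let $b$ be coordinate $j$ of $\beta=\hat\beta_{J\cup\{j\}}$. By Step 1, $b=\{0.12+O_\sigma(a)\}\gamma>0$. The vector $\beta^\dagger=\beta+b(e_{j'}-e_j)$ lies in $\mathcal K$, is supported in $J\cup\{j'\}$, and satisfies $l(\beta^\dagger)=l(\beta)$. Integrating (S.12) gives
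$$l_n(\beta^\dagger)-l_n(\beta)=-b\{U_{j'}-U_j+o(\varepsilon)\}.$$
Since $j'$ does not dominate $j$, we must have $U_{j'}-U_j=o(\varepsilon)$. Within a block, the scores differ only through the terms $\nu\sigma u(\xi_{v,\ell})$. Hence (S.10) and (S.11) give
$$\varepsilon/70\le u(\xi_{v,\ell_v})\le C\varepsilon\quad\text{for all }v. \tag{S.13}$$

**Step 4: each pass removes exactly one level.** Let $\mathcal V_i$ be the set of vertices of height at least $i$, where leaves have height zero. Put $J_i=\mathcal N\cup\{(v,\ell_v):v\in\mathcal V_i\}$, so that $J_0=\tilde J_{k^*}$ and $J_{h+1}=\mathcal N$.

Fix $i\le h$, and let $\Delta=\hat\beta_{J_i}-\beta^*$. By (S.1), $\|\Delta\|_2=o(\gamma)$ and $\|\Delta\|_1\le C_\sigma s\varepsilon$. By (S.8), $\nabla l_n(\hat\beta_{J_i})=-U+q\Sigma\Delta+o(\varepsilon)$ in every coordinate.

From the row of a decoy $(v,\ell)$, subtract $0.4$ times row $(v,1)$ and $0.8$ times row $(v,2)$. The gradient vanishes in the latter two rows, so (2.1) and (S.10) give
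$$\nabla_{v,\ell}l_n(\hat\beta_{J_i})=-\nu\sigma u(\xi_{v,\ell})+q\nu^2\big[\{(\Gamma-\sigma^2I)\bar\Delta\}_v+\sigma^2\Delta_{v,\ell}\big]+o(\varepsilon). \tag{S.14}$$
For the decoys in $J_i$, the left side is zero and $\Delta_{v,\ell_v}=\bar\Delta_v$. Moreover, $\bar\Delta$ vanishes outside $\mathcal V_i$. By (S.13),
$$\bar\Delta_{\mathcal V_i}=\frac{\sigma}{q\nu}\Gamma_{\mathcal V_i\mathcal V_i}^{-1}\tilde u,\qquad\text{where }\varepsilon/80\le\tilde u_v\le C\varepsilon .$$

In (S.4), the diagonal term and the parent of $v$ contribute $O(\varepsilon)$ to $(\Gamma_{\mathcal V_i\mathcal V_i}^{-1}\tilde u)_v$. If $v$ has height greater than $i$, its $d$ children contribute with a common sign, and their total has order $ad^{1/2}\varepsilon$. Since $d\to\infty$ and $A_0w_n\le\sigma^2a^2d\le2A_0w_n$,
$$\begin{cases}\bar\Delta_v^2\le C\varepsilon^2,&v\in\mathcal V_i-\mathcal V_{i+1},\\ cA_0w_n\varepsilon^2\le\bar\Delta_v^2\le CA_0w_n\varepsilon^2,&v\in\mathcal V_{i+1}.\end{cases} \tag{S.15}$$

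The set $J_i$ has at most one decoy per block. By (S.5) and (S.9), $\nabla^2_{J_iJ_i}l_n\succeq cI$ on $\mathcal K$, with $c$ independent of $\sigma$. Together with (S.3), this gives $c\hat\beta_{J_i,j}^2\le G_j(J_i)\le C\hat\beta_{J_i,j}^2$.

For a large absolute $A_0$, trimming therefore retains the decoys indexed by $\mathcal V_{i+1}$. It deletes those of height $i$, because $w_n\to\infty$. It retains $\mathcal N$, because $\gamma^2\gg w_n\varepsilon^2$. Hence it maps $J_i$ to $J_{i+1}$.

**Step 5: the HDIC stops at $J_0$.** Take $i=0$ in (S.14), and subtract the row of $(v,\ell_v)$ from that of an unselected decoy in the same block. This gives
$$\nabla_{v,\ell}l_n(\hat\beta_{J_0})=-\nu\sigma\{u(\xi_{v,\ell})-u(\xi_{v,\ell_v})\}-q\nu^2\sigma^2\bar\Delta_v+o(\varepsilon).$$
By (S.10) and (S.15), its square is at most $C\sigma^2(1+\sigma^2A_0w_n)\varepsilon^2$. Apply (S.2), in which $\mu=c\sigma^2$. For every $J\supsetneq J_0$ with $|J|\le\bar\delta/\varepsilon$,
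$$l_n(\hat\beta_{J_0})-l_n(\hat\beta_J)\le C(1+\sigma^2A_0w_n)\varepsilon^2|J-J_0|<w_n\varepsilon^2|J-J_0|,$$
provided that $C\sigma^2A_0\le1/2$. With Step 1, this shows that $\hat J^{(0)}=J_0$. Step 4 then gives $\hat J^{(r)}=J_r$ for $r\le h+1$, which proves part (ii). ∎

### S3. Proof of Theorem 2

Here, constants depend only on $b_0,b_1,\bar D,\eta,\rho,\delta_0$. They do not depend on $C_*\ge1$, which is chosen last. Since $s\beta_{\min}\le b_0$, (3.1) implies $s^{3/2}\varepsilon\le b_0$, and hence $s\varepsilon\to0$.

We use the following inequality (van de Geer (1995), Lemma 2.1). If a locally square integrable martingale $X$ starts at zero and has jumps bounded by $b$, then
$$P(|X_\tau|\ge x,\ \langle X\rangle_\tau\le y)\le2\exp[-x^2/\{2(bx+y)\}].$$

**Lemma 5.** *Under the assumptions of Theorem 2, $\|\nabla l_n(\hat\beta_{\mathcal N})\|_\infty\le C\varepsilon$ with probability tending to one.*

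*Proof.* Put $H=\nabla^2l(\beta^*)$ and $\Delta=\hat\beta_{\mathcal N}-\beta^*$, so that $\|\Delta\|_1\le Cs\varepsilon$. Third derivatives of $l_n$ are integrated third central moments, and therefore $|\nabla^3l_n[e_j,\Delta,\Delta]|\le2\eta\,\Delta'\nabla^2l_n\Delta$. Also,
$$\int_0^1\Delta'\nabla^2l_n(\beta^*+t\Delta)\Delta\,dt=U'\Delta\le Cs\varepsilon^2 .$$
Taylor's formula and Lemma 1 give $\nabla l_n(\hat\beta_{\mathcal N})=-U+H\Delta+R$, where $\|R\|_\infty\le Cs\varepsilon^2$.

For $j\notin\mathcal N$, let $z=e_j-x$, where $x$ is $H_{\mathcal N\mathcal N}^{-1}H_{\mathcal Nj}$ extended by zeros. This vector is deterministic, and $z'H\Delta=0$. Both $z'Hz$ and $x'Hx$ are at most $H_{jj}\le\eta^2$, so $\|z\|_1\le Cs^{1/2}$. Consequently,
$$|\nabla_jl_n(\hat\beta_{\mathcal N})|=|z'\nabla l_n(\hat\beta_{\mathcal N})|\le|z'U|+Cs^{3/2}\varepsilon^2\le|z'U|+C\varepsilon .$$
The variable $z'U$ is the terminal value of the usual score martingale. Its jumps are at most $Cs^{1/2}/n$. Its predictable variation is $z'H_nz/n\le(\eta^2+Cs\varepsilon)/n$ on the event of Lemma 1. On that event, for large $C$, the martingale inequality bounds the probability of $|z'U|>C\varepsilon$ by $2p^{-2}$. A union bound over $j$ completes the proof. ∎

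**Step 1: the path contains $\mathcal N$ after $O(s)$ steps.** We combine the descent argument of Shalev-Shwartz, Srebro and Zhang (2010) with a count over scales, in the spirit of Zhang (2011).

Let $k_0=\lfloor256s/(c_1\mu)\rfloor+1$, which is at most $K_n$ for large $C_*$. Put
$$\mathcal N_k=\mathcal N-\tilde J_k,\quad E_k=l_n(\hat\beta_{\tilde J_k})-l_n(\beta^*),\quad L_k=\sum_{j\in\mathcal N_k}|\beta_j^*|.$$
Let $k_1$ be the largest $k\le k_0$ with $\mathcal N_k\ne\emptyset$. For $k\le k_1$, the vector $\Delta=\hat\beta_{\tilde J_k}-\beta^*$ has $O(s)$ nonzero coordinates and norm at least $\beta_{\min}$. By (3.1), $|U'\Delta|\le\mu\|\Delta\|_2^2/4$. Strong convexity and stationarity give
$$\frac\mu4\sum_{j\in\mathcal N_k}\beta_j^{*2}\le E_k\le L_k\|\nabla l_n(\hat\beta_{\tilde J_k})\|_\infty. \tag{S.16}$$
Every shortlist contains an index with the largest absolute gradient. Thus, for $k\le k_1$ with $k<k_0$, (S.3) yields
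$$E_k-E_{k+1}\ge c_1E_k^2/L_k^2\ge c_1\mu^2\beta_{\min}^2/16>w_n\varepsilon^2. \tag{S.17}$$

Give $k\le k_1$ the level $m\in\mathbb Z$ for which $4^{-m-1}<E_k\le4^{-m}$. Give $j\in\mathcal N$ the level of the last $k\le k_1$ with $j\in\mathcal N_k$. Let $t_m$ count the variables of level $m$, and set $a_m=\sum_{i\ge m}2^{m-i}t_i$. Then $\sum_ma_m=2s$.

By (S.16), the coefficients of level $i$ have squared sum at most $(4/\mu)4^{-i}$. If $k$ has level $m$, all members of $\mathcal N_k$ have level at least $m$. The Cauchy–Schwarz inequality gives
$$L_k^2\le\frac4\mu\Big(\sum_{i\ge m}2^{-i}t_i^{1/2}\Big)^2\le\frac8\mu4^{-m}a_m .$$
By (S.17), each step $k<k_1$ of level $m$ gains at least $c_1\mu4^{-m}/(128a_m)$. These gains total at most $4^{-m}$, because $E_{k_1}>0$. Therefore
$$k_1\le\frac{128}{c_1\mu}\sum_ma_m<k_0 .$$
The path thus first contains $\mathcal N$ at $k^*=k_1+1\le Cs$. By (S.17), the HDIC decreases strictly until then.

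**Step 2: the HDIC selects $O(s)$ variables.** Let $J\supseteq\mathcal N$, $|J|\le K_n$, and $f=|J-\mathcal N|$. Lemma 5 and (S.2) give
$$l_n(\hat\beta_{\mathcal N})-l_n(\hat\beta_J)\le Cf\varepsilon^2,\qquad\sum_{j\in J-\mathcal N}\hat\beta_{J,j}^2\le Cf\varepsilon^2. \tag{S.18}$$
If $\hat J^{(0)}=\tilde J_k$, then $k\ge k^*$, and (S.18) gives $(k-k^*)w_n\le Ck$. For large $C_*$, this implies $k\le2k^*\le Cs$.

**Step 3: trimming.** Let $\mathcal N\subseteq J\subseteq\hat J^{(0)}$. By (S.1) and (3.1), $|\hat\beta_{J,j}|\ge\beta_{\min}/2$ for $j\in\mathcal N$. By (S.3) and (3.1), all relevant variables survive trimming.

By (S.3) and (S.18), the contributions of the $f$ irrelevant variables sum to at most $Cf\varepsilon^2$. At most $Cf/w_n$ of them survive. Hence
$$|\hat J^{(r)}-\mathcal N|\le Cs(C/w_n)^r .$$
For large $C_*$, this is less than one whenever $w_n\ge C_*s^{1/r}$. This proves (i).

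For (ii), take $j\in\hat J^{(0)}-\mathcal N$ and put $L=\hat J^{(0)}-\{j\}$. Then $\beta_L=\beta^*$ and $\|\hat\beta_L-\beta^*\|_1\le Cs\varepsilon\to0$. With $\bar H$ as in (C6),
$$\nabla_jl(\hat\beta_L)=\bar H_{jL}\bar H_{LL}^{-1}\nabla_Ll(\hat\beta_L).$$
Lemma 1 and $\nabla_Ll_n(\hat\beta_L)=0$ now give $|\nabla_jl_n(\hat\beta_L)|\le C(1+M_n)\varepsilon$. By (S.2), $G_j(\hat J^{(0)})\le C(1+M_n)^2\varepsilon^2$, so $j$ is deleted. ∎

### S4. Proof of Corollary 2

Conditions (C1) and (C7′) imply $s=O(n^\theta)$. The positive assertions in (i) and (iii) therefore follow from Theorem 2. For the negative assertion in (iii), apply Theorem 1 with $\gamma_n=n^{-\theta}$ and $s_n=n^{\alpha+o(1)}$.

*Large penalties fail.* Let $\theta>0$, and suppose that $w_n\varepsilon^2\ge bn^{-2\theta}$ infinitely often, for some $b>0$. Take model (2.1) with $h=0$ and $\gamma=b'n^{-\theta}$. It belongs to $\mathcal M_\theta$ by Lemma 4, and $\|\nabla l_n(0)\|_\infty\le C(\gamma+\varepsilon)$. For small $b'$, (S.2) gives, along this subsequence,
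$$l_n(0)-l_n(\hat\beta_J)<|J|w_n\varepsilon^2/2\quad\text{for }1\le|J|\le K_n .$$
Thus the HDIC selects one variable, and trimming deletes it. This proves that the upper restriction in (3.2) is necessary.

*Small penalties fail.* In the setting of (i), suppose that $w_n^r\le bn^\theta$ for all $n$ in an infinite set $\mathcal I$. For each integer $m$, define a model sequence as follows. For $n\in\mathcal I$, use the construction of Section S2 with $h=r$ and $\gamma=n^{-\theta}/m$. For other $n$, use $h=0$ and $\gamma=n^{-\theta}$. On $\mathcal I$, we have $s\gamma\le A^rb/m$, so Lemma 4 places this sequence in $\mathcal M_\theta$ for all large $m$.

If $\hat J^{(r)}$ were consistent for all these sequences, we could choose increasing $n_m\in\mathcal I$ such that $n_m^{1-\kappa-3\theta}\ge m^3$ and the $m$th sequence has success probability above $1/2$ at $n_m$. Condition (2.2) holds along $(n_m)$, so this contradicts Theorem 1 applied along that subsequence. The proof of (i) is complete.

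Finally, $\mathcal M_\theta$ increases with $\theta$, so it suffices to prove (ii) for $\theta=(1-\kappa)/3$. If $w_n\ll n^\theta$, apply Theorem 1 with $r_n=1$ and $\gamma_n=n^{-\theta}$. Otherwise, $w_n\varepsilon^2\ge bn^{-2\theta}$ infinitely often for some $b>0$, and the argument for large penalties applies. ∎
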